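\documentclass{llncs}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Optimal Response Prediction from the Level Sets of the Agent's Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An advertising platform sees what its advertisers choose and pay, but not what they gain. Alaei et al.\ showed that an observer of an agent with $k$ priced arms and regret $F$ can play with regret $O(k^4(F+1)\log T)$. Recent work on inverse optimization lowers this to $F+O(k+\sqrt{kF})$. We replace the number of arms by a description length. Given any distribution $\pi$ on sets of arms, our algorithm has regret $F+O(h+\sqrt{hF})$, where $h=1+\int_0^1\ln(1/\pi(\{i:v_i>\tau\}))\,d\tau$ and $v$ is the agent's value vector. It needs no knowledge of $h$, $F$ or $T$. For one fixed $\pi$, the quantity $h$ is always $O(k)$, and it is $O(\log k)$ when the values are monotone, as they are when the arms are bids. We also prove a matching lower bound: for \emph{every} family of $N\ge2$ permitted level sets, the minimax regret is $F+\Theta(\log N+\sqrt{F\log N})$.
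\end{abstract}

\section{Introduction}

When an ad auction changes its prices, advertisers change their bids, and the platform would like to anticipate how. Alaei, Badanidiyuru, Mahdian and Yazdanbod~\cite{ABMY} model the advertiser as an agent who chooses among $k$ arms with public, changing costs and private, fixed expected values. The platform predicts each choice and is charged the regret of the predicted arm. Their main theorem bounds this regret by $O(k^4(f(T)+1)\log T)$, where $f(T)$ is a known bound on the agent's own regret $F$. A recent theorem of Sakaue~\cite{Sak-small} implies the much better bound $F+O(k+\sqrt{kF})$.

The dependence on $k$ remains a problem for the application. If the arms are bids on a grid, then $k$ only measures how fine the grid is. The values are also far from arbitrary: a higher bid wins at least as many clicks, so the arms worth more than a threshold $\tau$ form a suffix of the grid. Such a \emph{level set} takes about $\log k$ bits to describe, rather than $k$.

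We show that this description length governs the regret. Fix any code for sets of arms, and let $h$ be one plus the average code length of the level sets of the true values. Our main result, Theorem~\ref{main}, is a deterministic algorithm with regret
\[
F+O\bigl(h+\sqrt{hF}\bigr).
\]
With a single fixed code, $h$ is $O(k)$ for all values, $O(\log k)$ for monotone or unimodal values, and $O(s\log(ek/s))$ when all but $s$ arms have the same value. The algorithm is not told which case applies.

The bound cannot be improved on any class defined by its level sets. If these are restricted to an arbitrary family of size $N\ge 2$, then every algorithm suffers $F+\Omega(\log N+\sqrt{F\log N})$ (Theorem~\ref{lower}). In particular, the order of the worst-case bound $F+O(k+\sqrt{kF})$ is optimal, so an improvement has to depend on the instance. For a code that ignores the names of the arms, we show further that our bound at $F=0$ is optimal on each individual value vector, up to relabeling the arms and an additive constant (Theorem~\ref{instance}).

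Our general algorithm is not efficient: step $t$ takes $(2t)^{O(k)}$ operations. For the code that ignores names, we give a randomized variant that solves only polynomially many linear programs per step (Theorem~\ref{fast}).

\section{Related Work}

The model of~\cite{ABMY} is a case of online inverse linear optimization~\cite{BPS}. On the $d$-dimensional Euclidean ball, regret logarithmic in $T$ was obtained in~\cite{BFL,GGK,STBO}. It was then reduced to $O(d)$~\cite{Dew,Cai} and to the optimal $O(\sqrt d)$~\cite{Sak-tight,Gup,Zhou}.

The strongest earlier result for our setting is Theorem~1 of Sakaue~\cite{Sak-small}. It takes a known convex set containing the values and a bound $W$ on that set's maximal subexponential mean width. Through Inequality~\eqref{red} below, it gives regret $F+O(W+\sqrt{WF})$ without knowledge of $F$. For the cube, $W=\Theta(k)$. There are two differences from our result. First, his bound is fixed by the set given in advance, whereas ours adapts to the true values. Second, we improve the resulting bound even when the set is known. Monotone vectors have width $\Omega(\sqrt k)$, and rewriting them in terms of dyadic intervals brings his bound down to $O(\log^2k)$ at $F=0$. Summing covering entropies over scales, the approach of Dewasurendra~\cite{Dew}, also gives order $\log^2k$ for this class. We obtain the optimal order $\log k$. The lower bounds of~\cite{Sak-small} for online convex optimization allow gradients in any direction, while ours use only choices between two priced arms.

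Several of our tools are borrowed. Exponential weights on a hierarchy of approximations is known as algorithmic chaining~\cite{CL,CGGG}. Telescoping the measures of shrinking neighborhoods is an idea from the theory of majorizing measures~\cite{Tal}. Mixing learning rates follows~\cite{EK,STBO}. Guarantees that subtract a multiple of the absolute linearized loss appear in~\cite{Sak-small}, which also mixes them with only a constant-factor loss, by rescaling gradients. Our efficient variant follows the perturbed leader~\cite{KV}, with a density-ratio analysis as in~\cite{KV,AJL,Mayo} and a sorted $\ell_1$ penalty as in~\cite{SLOPE}. The main new steps are the tree built from level sets (Lemma~\ref{tree}), a bound for nested exponential weights that loses nothing per level (Lemma~\ref{nested}), and the lower bounds.

\section{Model}

We use the model of~\cite{ABMY}. There are $k\ge2$ arms with unknown expected values $v\in[0,1]^k$. In step $t$ the costs $c^t\in\mathbb R^k$ are announced, the algorithm predicts an arm $p_t$, and it then sees the agent's arm $a_t$. It never sees a reward. The regrets of the agent and of the algorithm are
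\[
ar_t=\max_i(v_i-c^t_i)-(v_{a_t}-c^t_{a_t}),\qquad
pr_t=\max_i(v_i-c^t_i)-(v_{p_t}-c^t_{p_t}).
\]
Write $F_T=\sum_{t\le T}ar_t$, so that the assumption of~\cite{ABMY} reads $F_T\le f(T)$. Our upper bounds hold for every sequence of costs and actions, even an adaptively chosen one, and do not use $f$.

The level sets of a vector $u$ are $S_u(\tau)=\{i:u_i>\tau\}$ for $\tau\in\mathbb R$. For a probability distribution $\pi$ on the subsets of $[k]$, define
\[
H_\pi(v)=\int_0^1\ln\frac1{\pi(S_v(\tau))}\,d\tau .
\]
The distribution $\pi$ is a design choice, not an assumption about $v$. We take it to have full support, since averaging it with the uniform distribution raises $H_\pi$ by at most $\ln2$. We will also use
\[
\Psi(v)=\int_0^1\ln\binom{k}{|S_v(\tau)|}\,d\tau\le k\ln2,
\qquad V(v)=\sum_{i<k}|v_{i+1}-v_i| .
\]
For a family $\cS$ of nonempty proper subsets of $[k]$, let $\cV(\cS)$ be the set of $v\in[0,1]^k$ whose level sets all belong to $\cS\cup\{\emptyset,[k]\}$. Suffixes give the nondecreasing vectors, intervals give the unimodal ones, and the family of all such subsets gives the cube.

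\section{Prediction Algorithm}

The algorithm keeps an estimate $\hat v^t\in[0,1]^k$ and predicts an arm maximizing $\hat v^t_i-c^t_i$. After seeing $a_t$, it forms the affine function
\[
d_t(u)=(u_{a_t}-u_{p_t})-(\hat v^t_{a_t}-\hat v^t_{p_t}).
\]
We have $d_t(\hat v^t)=0$, and $|d_t|\le2$ on the cube. The choice of $p_t$ gives $\hat v^t_{a_t}-\hat v^t_{p_t}\le c^t_{a_t}-c^t_{p_t}$. Hence, as in the reduction of~\cite{BPS},
\begin{equation}\label{red}
d_t(v)\ge pr_t-ar_t\ge-ar_t .
\end{equation}
It therefore suffices to bound $\sum_td_t(v)$. We write $\phi_\epsilon(x)=x+\epsilon|x|$. The estimate is built in three stages.

\paragraph{The tree.}
For $x\le y$, let
\[
\cB_u(x,y)=\{S:\ S_u(y)\subseteq S\subseteq S_u(x)\}.
\]
We define an infinite tree whose nodes are labeled by vectors in $[0,1]^k$. The root has depth $0$ and label $0$. At depth $j$, put $\delta=2^{-j-1}$ and abbreviate
\[
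\cB^r_\ell(u)=\cB_u\bigl((\ell-1-r)\delta,\ (\ell+r)\delta\bigr),\qquad \ell=1,\dots,1/\delta .
\]
For a node of depth $j$ with label $u$, draw sets $S_\ell$ independently, each from $\pi$ conditioned on $\cB^5_\ell(u)$, and form $\delta\sum_\ell\one_{S_\ell}$. The node has one child $n'$ for each possible value of this vector. That value is the label of $n'$, and $q(n')$ is its probability.

\paragraph{The trackers.}
A tracker has a parameter $\beta\in(0,1/2]$. It uses
\[
g_t(u)=\phi_{-\beta}(d_t(u)),\qquad D_j=36\cdot2^{-j},\qquad \eta=\beta/48,\qquad\eta_j=\eta/D_j .
\]
In step $t$ it cuts the tree at depth $J_t=\lceil2\log_2t\rceil$. A leaf $n$ gets the score $G_t(n)=\sum_{s<t}g_s(u^s)$, where $u^s$ is the label at depth $J_s$ on the path to $n$. An internal node $n$ of depth $j$ gets the score
\[
G_t(n)=\frac1{\eta_j}\ln\sum_{n'\text{ child of }n}q(n')\,e^{\eta_jG_t(n')}.
\]
Consider the random walk from the root that moves from $n$ to its child $n'$ with probability $w(n')=q(n')e^{\eta_j(G_t(n')-G_t(n))}$. The tracker outputs the expected label $m^t$ of the leaf that this walk reaches.

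\paragraph{The mixture.}
Tracker $i\ge1$ has parameter $\beta_i=2^{-i}$ and output $m^t_i$. This output is a function of the history, so it is defined for all $t$, although we compute it only when $t\ge2^i$. Algorithm~\ref{alg} mixes each tracker with the mixture of the later ones.

\begin{algorithm}[h]
\SetAlgoNoLine
$r_i\gets0$ for all $i\ge1$\;
\For{$t=1,2,\dots$}{
 $y^t_i\gets0$ for $i>\log_2t$\;
 \For{$i=\lfloor\log_2t\rfloor$ down to $1$}{
  $\lambda_i\gets1/(1+e^{-r_i})$ and $y^t_i\gets\lambda_im^t_i+(1-\lambda_i)y^t_{i+1}$\;}
 $\hat v^t\gets y^t_1$; predict $p_t\in\arg\max_i(\hat v^t_i-c^t_i)$; observe $a_t$\;
 $r_i\gets r_i+\frac{\beta_i}{32}\bigl(\phi_{-\beta_i/2}(d_t(m^t_i))-\phi_{\beta_i/8}(d_t(y^t_{i+1}))\bigr)$ for $i\le\log_2t$\;
}
\caption{Prediction from level sets}\label{alg}
\end{algorithm}

By Lemma~\ref{tree}(a) below, step $t$ takes $(2t)^{O(k)}$ real operations.

\subsection{Regret Analysis}

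Fix $v$ and $T$, and let $h=1+H_\pi(v)$. Call a node \emph{good} if, for every $j$ up to its depth, the label at depth $j$ on the path to it is within $2^{1-j}$ of $v$. All distances are in the $\ell_\infty$ norm. The root is good. We first show that staying on good nodes costs $O(H_\pi(v))$ over all depths together.

\begin{lemma}\label{tree}
(a) A node of depth $j$ has at most $13^k$ children, and all labels below it are within $6\cdot2^{-j}$ of its own.

(b) There are $\rho_j\in(0,1]$ with $\sum_{j\ge0}2^{-j}\ln(1/\rho_j)\le8H_\pi(v)$ such that the good children of any good node of depth $j$ have total $q$-probability at least $\rho_j$.
\end{lemma}

\begin{proof}
Let $\delta=2^{-j-1}$ and $z\in[0,1]^k$, and suppose $S_\ell\in\cB^r_\ell(z)$ for every $\ell$. Arm $i$ belongs to $S_\ell$ if $\ell<z_i/\delta-r$, and only if $\ell<z_i/\delta+r+1$. Counting these indices gives
\begin{equation}\label{round}
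\Bigl\|\delta\sum_\ell\one_{S_\ell}-z\Bigr\|_\infty\le(r+1)\delta .
\end{equation}
With $r=5$, a child's label lies in $\delta\mathbb Z^k$ and is within $6\delta=3\cdot2^{-j}$ of its parent's. Summing over depths proves (a).

For (b), let $u$ be the label of a good node of depth $j$. Since $\|u-v\|_\infty\le4\delta$,
\[
\cB^1_\ell(v)\subseteq\cB^5_\ell(u)\subseteq\cB^9_\ell(v).
\]
By~\eqref{round}, the child is good if $S_\ell\in\cB^1_\ell(v)$ for every $\ell$. This event has probability at least
\[
\rho_j=\prod_\ell\frac{\pi(\cB^1_\ell(v))}{\pi(\cB^9_\ell(v))}.
\]
Define $\Lambda(x)=-\int_0^1\ln\pi(\cB_v(\tau-x,\tau+x))\,d\tau$ for $x>0$. The family in the integrand contains $S_v(\tau)$, so $0\le\Lambda(x)\le H_\pi(v)$. For $\tau\in[(\ell-1)\delta,\ell\delta]$ we have
\[
\cB_v(\tau-\delta,\tau+\delta)\subseteq\cB^1_\ell(v),\qquad
\cB^9_\ell(v)\subseteq\cB_v(\tau-16\delta,\tau+16\delta).
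\]
Integrating over $\tau$ gives $\delta\ln(1/\rho_j)\le\Lambda(\delta)-\Lambda(16\delta)$. Therefore, for every $J$,
\[
\sum_{j\le J}2^{-j}\ln\frac1{\rho_j}\le2\sum_{j\le J}\bigl(\Lambda(2^{-j-1})-\Lambda(2^{3-j})\bigr)\le8H_\pi(v),
\]
because at most four positive terms survive the telescoping.\qed
\end{proof}

The learning rates $\eta_j$ grow exponentially with depth. The next lemma shows that the second-order errors of all the levels still add up to a small multiple of a first moment.

\begin{lemma}\label{nested}
Consider a random walk down a finite tree with transition probabilities $w$, and let $\E_n$ denote expectation over the leaf reached from $n$. Let $g$ be a function on the leaves whose values below any node of depth $j$ lie in an interval of length $D_j$. Put $\Delta=g$ on the leaves, and
\[
\Delta(n)=\frac1{\eta_j}\ln\sum_{n'\text{ child of }n}w(n')e^{\eta_j\Delta(n')}
\]
at an internal node of depth $j$. If $\eta_j=\eta/D_j$ with $\eta\le1/16$, then every node $n$ of depth $j$ satisfies
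\[
0\le\Delta(n)-\E_ng\le4\sum_{i\ge j}\eta_i\,\E_n\bigl[\min(|g|,D_i)^2\bigr]\le16\eta\,\E_n|g| .
\]
\end{lemma}

\begin{proof}
For $x>0$, each of the geometric sums $\sum_{i:D_i\ge x}x^2/D_i$ and $\sum_{i:D_i<x}D_i$ is at most $2x$. This proves the last inequality. The first follows from Jensen's inequality.

We prove the middle one by induction from the leaves, for all $g$ at once. It is trivial at a leaf. At an internal node $n$, let $I$ be the smallest interval containing the values of $g$ below $n$, and let $z$ be the point of $I$ nearest to zero. Then $|g-z|\le\min(|g|,D_j)$ below $n$. Subtracting $z$ from $g$ subtracts $z$ from $\Delta$. So the induction hypothesis for $g-z$ gives $|\Delta(n')-z|\le2\E_{n'}|g-z|$ for each child $n'$, and hence
\[
(\Delta(n')-z)^2\le4\,\E_{n'}\bigl[\min(|g|,D_j)^2\bigr] .
\]
Also $\Delta(n')\in I$, so $\eta_j|\Delta(n')-z|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and $\ln(1+x)\le x$, we obtain
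\begin{align*}
\Delta(n)&\le\sum_{n'}w(n')\bigl(\Delta(n')+\eta_j(\Delta(n')-z)^2\bigr)\\
&\le\sum_{n'}w(n')\Delta(n')+4\eta_j\,\E_n\bigl[\min(|g|,D_j)^2\bigr] .
\end{align*}
The induction hypothesis for $g$ completes the step.\qed
\end{proof}

\begin{lemma}\label{tracker}
The tracker with parameter $\beta$ satisfies
\begin{equation}\label{track}
\sum_{t\le T}\phi_{-\beta}(d_t(v))\le\sum_{t\le T}\phi_{-\beta/2}(d_t(m^t))+O(h/\beta).
\end{equation}
\end{lemma}

\begin{proof}
We bound the score of the root from both sides. It starts at zero. On the tree cut at depth $J_t$, the increment $\Delta=G_{t+1}-G_t$ equals $g_t$ of the label at each leaf, and it obeys the recursion of Lemma~\ref{nested}. The function $g_t$ is $3$-Lipschitz, so Lemma~\ref{tree}(a) supplies the required intervals of length $D_j$. Since $|g_t|\le\frac32|d_t|$, the root's score increases by at most
\[
\E g_t+16\eta\,\E|g_t|\le\E d_t-\tfrac\beta2\E|d_t|\le\phi_{-\beta/2}(d_t(m^t)).
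\]
Here $\E$ is over the label reached from the root, and the last step uses that $d_t$ is affine.

After step $T$, every good leaf has score at least
\[
\sum_{t\le T}\bigl(g_t(v)-6/t^2\bigr)\ge\sum_{t\le T}g_t(v)-10 .
\]
A good node of depth $j$ has score at least the smallest score of its good children, minus $\ln(1/\rho_j)/\eta_j$. By Lemma~\ref{tree}(b), the root's score is at least $\sum_{t\le T}g_t(v)-10-O(H_\pi(v)/\beta)$.\qed
\end{proof}

\begin{lemma}\label{mix}
For every $i\ge1$, Algorithm~\ref{alg} satisfies
\[
Z_i:=\sum_{t\le T}\phi_{-\beta_i/2}(d_t(m^t_i))\le56/\beta_i .
\]
\end{lemma}

\begin{proof}
Let $X_i=\sum_{t\le T}\phi_{\beta_i/4}(d_t(y^t_i))$. Since $y^t_1=\hat v^t$, we have $X_1=0$. The lemma thus follows by induction from
\begin{equation}\label{link}
\max(Z_i,X_{i+1})\le X_i+28\cdot2^i .
\end{equation}
To prove this, write $\beta=\beta_i$ and $\theta=\beta/32$. In a step $t\ge2^i$, put $\lambda=\lambda_i$ and
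\[
a=d_t(m^t_i),\qquad b=d_t(y^t_{i+1}),\qquad x=d_t(y^t_i)=\lambda a+(1-\lambda)b .
\]
The terms of $Z_i$ and $X_{i+1}$ for this step are $\tilde a=\phi_{-\beta/2}(a)$ and $\tilde b=\phi_{\beta/8}(b)$. They satisfy $\tilde a^2\le4|a|$ and $\tilde b^2\le4|b|$. Let $P$ and $Q$ be their running sums from step $2^i$ on, so that $r_i=\theta(P-Q)$. In step $t$, the quantity $\theta^{-1}\ln\frac12(e^{\theta P}+e^{\theta Q})$ increases by
\begin{align*}
\frac1\theta\ln\bigl(\lambda e^{\theta\tilde a}+(1-\lambda)e^{\theta\tilde b}\bigr)
&\le\lambda(\tilde a+\theta\tilde a^2)+(1-\lambda)(\tilde b+\theta\tilde b^2)\\
&\le x-\tfrac{3\beta}8\lambda|a|+\tfrac\beta4(1-\lambda)|b|\ \le\ \phi_{\beta/4}(x).
\end{align*}
The last inequality uses $(1-\lambda)|b|\le|x|+\lambda|a|$. This quantity starts at zero and is always at least $\max(P,Q)-(\ln2)/\theta$, where $(\ln2)/\theta\le23\cdot2^i$. Each of the fewer than $2^i$ earlier steps contributes at most $5/2$ in absolute value to each of $Z_i$, $X_i$ and $X_{i+1}$. This proves~\eqref{link}.\qed
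\end{proof}

\begin{theorem}\label{main}
For every $\pi$, every $v\in[0,1]^k$ and every $T$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{bound}
\sum_{t\le T}pr_t\le F_T+O\bigl(h+\sqrt{hF_T}\bigr),
\end{equation}
where $h=1+H_\pi(v)$ and the implied constant is absolute.
\end{theorem}

\begin{proof}
By~\eqref{red}, $|d_t(v)|\le d_t(v)+2\,ar_t$. Lemmas~\ref{tracker} and~\ref{mix} then give, for each $\beta\in\{1/2,1/4,\dots\}$,
\[
(1-\beta)\sum_{t\le T}d_t(v)\le2\beta F_T+O(h/\beta).
\]
Take $\beta=1/2$ if $F_T\le4h$, and otherwise take $\beta$ within a factor of two of $\sqrt{h/F_T}$. The result follows since $\sum_tpr_t\le F_T+\sum_td_t(v)$ by~\eqref{red}.\qed
\end{proof}

\begin{corollary}\label{cor}
(a) A single algorithm satisfies~\eqref{bound} for every $v$ with
\[
h=1+\min\bigl\{\Psi(v),\ V(v)\ln(ek/V(v))\bigr\},
\]
where the second term is read as $0$ if $V(v)=0$.

(b) For every family $\cS$, some algorithm satisfies~\eqref{bound} on $\cV(\cS)$ with $h=\ln(|\cS|+2)$.
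\end{corollary}

\begin{proof}
Note that $\sum_{s=0}^n\binom ns^{-1}\le3$ for every $n\ge1$. The distribution $\pi_1(S)\propto\binom k{|S|}^{-2}$ therefore has $H_{\pi_1}(v)\le\ln3+2\Psi(v)$.

Let $b(S)$ count the $i<k$ for which $S$ contains exactly one of $i$ and $i+1$. There are $2\binom{k-1}b$ sets with $b(S)=b$, and $\int_0^1b(S_v(\tau))\,d\tau=V(v)$. Take $\pi_2(S)\propto\binom{k-1}{b(S)}^{-2}$. We have $\ln\binom{k-1}b\le b\ln(ek/b)$, and the right side is concave in $b$. Hence $H_{\pi_2}(v)\le\ln6+2V(v)\ln(ek/V(v))$.

For (a), use $(\pi_1+\pi_2)/2$. For (b), use the uniform distribution on $\cS\cup\{\emptyset,[k]\}$.\qed
\end{proof}

Monotone and unimodal vectors have $V(v)\le2$. If all but $s\ge1$ arms have the same value, then $\Psi(v)\le s\ln(ek/s)$. This gives the bounds stated in the introduction.

\subsection{An Efficient Variant}

For the bound in terms of $\Psi$, the tree can be replaced by linear programming. If a bound on $\Psi(v)$ were supplied in advance, one could instead run the algorithm of~\cite{Sak-small} on the corresponding set of values. The following theorem needs no such bound.

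\begin{theorem}\label{fast}
For every $\epsilon\in(0,1)$, there is a randomized algorithm that, with probability at least $1-\epsilon$, satisfies~\eqref{bound} with $h=1+\Psi(v)$ for all $T$. In step $t$ it uses $\mathrm{poly}(k,t,\log(1/\epsilon))$ real operations, Laplace samples and linear programs, each of size $\mathrm{poly}(k,t)$.
\end{theorem}

\begin{proof}
It suffices to give a tracker satisfying~\eqref{track} with this $h$. Let $\xi\in\mathbb R^k$ have independent coordinates with density $\frac14e^{-|x|/2}$, and let $\Pi$ be the projection orthogonal to the all-ones vector. Put
\[
\Gamma_t(u)=\frac\beta4\sum_{s<t}g_s(u)-10\Psi(u).
\]
Let $u_t(\xi)$ be a measurably chosen maximizer of $\Gamma_t(u)+\langle\Pi\xi,u\rangle$ over the cube, and let $\Phi_t$ be the expected maximum. The tracker outputs $m^t=\E u_t(\xi)$.

We first bound the increase of $\Phi_t$. Let $z=\nabla d_t$, so that $\Pi z=z$ and $\|z\|_1\le2$. For fixed $\xi$, the function
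\[
M(x)=\max_u\{\Gamma_t(u)+\langle\Pi\xi,u\rangle+x\,d_t(u)\}
\]
is convex, with nondecreasing subgradient $r(x)=d_t(u_t(\xi+xz))$. Put $\alpha=\beta(1-\beta)/4$ and $\alpha'=\beta(1+\beta)/4$. Since $\frac\beta4g_t\le x\,d_t$ for every $x\in[\alpha,\alpha']$, the maximum in step $t+1$ is at most
\[
\min_{x\in[\alpha,\alpha']}M(x)=M(0)+\int_0^\alpha r(x)_+\,dx-\int_0^{\alpha'}r(x)_-\,dx ,
\]
where $r_\pm=\max(\pm r,0)$. Shifting $\xi$ by $xz$ changes its density by a factor in $[e^{-x},e^x]$. Consequently
\[
\Phi_{t+1}-\Phi_t\le(e^\alpha-1)\,\E r(0)_+-(1-e^{-\alpha'})\,\E r(0)_-\le\tfrac\beta4\,\phi_{-\beta/2}(d_t(m^t)).
\]
The last step uses $e^\alpha-1\le\alpha+\alpha^2\le\frac\beta4(1-\frac\beta2)$, then $1-e^{-\alpha'}\ge\alpha'-\alpha'^2/2\ge\frac\beta4(1+\frac\beta2)$, and then Jensen's inequality.

Next, $u=\int_0^1\one_{S_u(\tau)}\,d\tau$ gives $\Phi_1\le\E\max_S\{\langle\xi,\Pi\one_S\rangle-10\ln\binom k{|S|}\}$. If $|S|=s$, then $y=\Pi\one_S$ has $\|y\|_\infty\le1$ and $\|y\|_2^2=s(1-s/k)\le\ln\binom ks$. Thus
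\[
\E e^{\langle\xi,y\rangle/4}=\prod_i(1-y_i^2/4)^{-1}\le e^{\|y\|_2^2/3}\le\binom ks^{1/3},
\]
and $e^{\Phi_1/4}\le\sum_s\binom ks^{1+1/3-5/2}\le3$. Since $\Phi_{T+1}\ge\Gamma_{T+1}(v)$, summing the increments proves~\eqref{track}.

Finally, with the coordinates in decreasing order, $\Psi(u)=\sum_iu_{(i)}\ln\frac{k+1-i}i$. The coefficients decrease in $i$, so $\Psi$ is a linear function plus a nonnegative combination of sums of largest coordinates. Each $g_s$ is the minimum of two affine functions. Hence $u_t(\xi)$ solves a linear program of polynomial size. Replace each mean used in step $t$ by the average of $O(t^4\log(2kt/\epsilon))$ fresh samples. By Hoeffding's inequality and a union bound, with probability $1-\epsilon$ all these averages, for all $t$, are within $t^{-2}$ of their means. This changes~\eqref{track} by $O(1)$, and Lemma~\ref{mix} holds for arbitrary outputs in the cube.\qed
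\end{proof}

\subsection{Bounding the Number of Wrong Predictions}

The mistake bound of~\cite{ABMY} improves in the same way as the regret.

\begin{theorem}
Suppose that in each step one arm's value minus cost exceeds that of every other arm by at least $\gamma>0$. Then Algorithm~\ref{alg} has $p_t\ne a_t$ in $O((1+H_\pi(v)+F_T)/\gamma)$ of the first $T$ steps.
\end{theorem}

\begin{proof}
If $p_t\ne a_t$, one of these arms is suboptimal, so $ar_t+pr_t\ge\gamma$. Sum over $t$ and apply Theorem~\ref{main}.\qed
\end{proof}

\section{Lower Bounds}

Alaei et al.\ prove a lower bound of $k/4$ by offering two arms at a time. Our constructions use steps of the same kind. A \emph{duel} $(i,j,x)$, with $|x|\le2$, has $c_i,c_j\in[0,2]$ and $c_i-c_j=x$, and all other costs equal to $3$. No other arm is better than $i$ or $j$, so we may assume that the algorithm predicts one of these two.

We allow randomized algorithms. Along a fixed sequence of costs and actions, let $z$ be the probability that the algorithm predicts $i$ in the current duel. We build the sequence from these probabilities, so it does not depend on the algorithm's coin tosses. For a candidate value vector $u$, let $A(u)$ be the agent's regret so far, and let $R(u)$ be the algorithm's expected regret minus $A(u)$. Put $y=1$ if the agent plays $i$ and $y=0$ if she plays $j$. The duel changes $R(u)$ by
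\[
(y-z)(u_i-u_j-x),
\]
and it increases $A(u)$ by at most $|u_i-u_j-x|$. We say that the agent \emph{opposes} the algorithm if she chooses $y$ with $|y-z|\ge1/2$, which is always possible.

The next lemma finds a useful duel in any family of sets, unless one set already dominates.

\begin{lemma}\label{pair}
Let $u$ be the indicator of a random nonempty proper subset of $[k]$, and suppose that no set has probability above $3/4$. Then there are arms $i,j$ such that $p=\Pr[u_i>u_j]$ and $q=\Pr[u_i<u_j]$ satisfy
\[
\text{(i) }\ p/2\le q\le p\ \text{ and }\ p\ge\tfrac1{100k},\qquad\text{or}\qquad\text{(ii) }\ 0.01\le p\le0.99 .
\]
In both cases $\Var(u_i-u_j)\ge1/(100k)$.
\end{lemma}

\begin{proof}
Order the arms so that $\mu_i=\E u_i$ is nondecreasing. For $i>j$ we have $p-q=\mu_i-\mu_j\ge0$. Suppose that no pair satisfies (i) or (ii).

Call arm $i$ low if $\Pr[u_i>u_1]<0.01$, and high otherwise. A low arm has $\mu_i<\mu_1+0.01$. A high arm has $\Pr[u_i>u_1]>0.99$, which forces $\mu_i>0.99$ and $\mu_1<0.01$. So the low arms precede the high ones, and $\mu$ varies by at most $0.01$ within each group.

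Since (i) fails, consecutive arms satisfy
\[
\Pr[u_{i+1}\ne u_i]=p+q\le3(\mu_{i+1}-\mu_i)+0.02/k .
\]
By a union bound, $u$ is constant on each group with probability at least $0.92$. As $u$ is never constant on $[k]$, arm $k$ must be high, so $\Pr[u_k>u_1]>0.99$. Then $u$ is the indicator of the high group with probability above $0.9$, a contradiction.

The variance is $p+q-(p-q)^2$. This is at least $2q\ge p$ in case (i), and at least $p(1-p)$ in case (ii).\qed
\end{proof}

\begin{theorem}\label{lower}
Let $\cS$ be any family of $N\ge2$ nonempty proper subsets of $[k]$, and let $F\ge0$. Suppose that an algorithm, which may know $\cS$ and $F$, has expected regret at most $F+B$ for every $v\in\cV(\cS)$ and every finite sequence on which the agent's regret is at most $F$. Then
\[
B=\Omega\bigl(\ln N+\sqrt{F\ln N}\bigr).
\]
With Corollary~\ref{cor}(b), the minimax regret is $F+\Theta(\ln N+\sqrt{F\ln N})$.
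\end{theorem}

\begin{proof}
Our candidates are the vectors $\one_S$ with $S\in\cS$. We first show that the algorithm cannot make up for its losses with budget that the agent has left unused.

\begin{claim}
Suppose that after some sequence, a candidate $u$ has $A(u)\le F$ and $A(\theta u)\le F$ for some $\theta\in(0,1)$. Then $R(u)\le B$.
\end{claim}

To prove the claim, choose $i,j$ with $u_i=1$ and $u_j=0$, and let $b=F-A(u)$. For a large $n$, append $n$ duels $(i,j,1-b/n)$ in which the agent plays $j$. Under $\theta u\in\cV(\cS)$, arm $j$ is better by at least $(1-\theta)/2$, and the agent incurs no further regret. The guarantee for $\theta u$ thus limits the expected number of new predictions of $i$ to $2(F+B)/(1-\theta)$. Under $u$, each play of $j$ loses $b/n$. So the agent's regret becomes exactly $F$, and the algorithm's is at least $R(u)+F-o(1)$ as $n\to\infty$. The claim follows.

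\paragraph{The term $\ln N$.}
Give each candidate with $A(u)=0$ the weight $e^{24R(u)}$, and discard the others. The total weight starts at $N$. While no candidate holds more than $3/4$ of it, apply Lemma~\ref{pair} to the normalized weights. Play the duel $(i,j,0)$ in case (i) and $(i,j,1/2)$ otherwise, and let the agent oppose.

In case (i), at most a fraction $p$ of the weight is discarded. On a fraction of at least $p/2$, the value of $R$ rises by at least $1/2$, and it falls for no survivor. The total is multiplied by at least $1-p+\frac p2(e^{12}-1)\ge1+p$. In case (ii), a fraction of at least $0.01$ survives, and $R$ rises by at least $1/4$ on all survivors. The total is multiplied by at least $0.01e^6>2$. Either way, the factor is at least $1+1/(100k)$.

Every survivor $u$ also has $A(\frac34u)=0$, so its weight is at most $e^{24B}$ by the claim. The process must therefore stop, and then $e^{24B}\ge3N/4\ge\sqrt N$. Hence $B\ge(\ln N)/48$.

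\paragraph{The term $\sqrt{F\ln N}$.}
By the previous bound, we may assume that $F\ge6400\ln N$. Let $\kappa=20\sqrt{(\ln N)/F}\le1/4$, and start again with the weights
\[
\exp\bigl(\kappa R(u)-\kappa^2A(u)/100\bigr).
\]
Discard a candidate as soon as $A(u)\ge F-2$. While survivors remain and none holds more than $3/4$ of their total weight, take $i,j$ from Lemma~\ref{pair}. Let $X=u_i-u_j$, with $u$ drawn from the normalized weights. Play the duel $(i,j,\E X)$ and let the agent oppose.

Put $Y=X-\E X$, so that $|Y|\le2$. Since $X$ is integer-valued, an independent copy $X'$ gives
\[
\E|Y|\le\E|X-X'|\le\E(X-X')^2=2\Var X .
\]
The duel multiplies each weight by at least $e^Z$, where $Z=\kappa(y-z)Y-\kappa^2|Y|/100$. We have $0.49\kappa|Y|\le|Z|\le1$, and so
\[
\E e^Z\ge1+\E Z+\tfrac13\E Z^2\ge1+0.06\,\kappa^2\Var X .
\]
Thus, before discarding, the total weight grows by a fixed factor greater than one in every duel.

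A duel raises $A$ by at most $2$, so each candidate has $A(u)<F$ up to and including the moment it is discarded. By continuity in $\theta$, the claim applies and gives $R(u)\le B$. Each weight is therefore at most $e^{\kappa B}$. As there are at most $N$ discards, the process stops.

Since $\kappa^2(F-2)/100\ge3\ln N$, the weight discarded over the whole process is at most $N\cdot e^{\kappa B}N^{-3}\le e^{\kappa B}/4$. At the end, the surviving weight is at most $\frac43e^{\kappa B}$. These two amounts add up to at least $N$. Hence $e^{\kappa B}\ge12N/19\ge N^{1/4}$, which gives $B\ge\sqrt{F\ln N}/80$.\qed
\end{proof}

Theorem~\ref{lower} concerns classes of value vectors. We finish by showing that $\Psi(v)$ is necessary for each single vector, if the names of the arms carry no information.

\begin{theorem}\label{instance}
For every $v\in[0,1]^k$ and every randomized algorithm, there are a permutation of $v$ and a sequence of fewer than $k$ steps on which the agent has no regret and the algorithm has expected regret $\Omega(\Psi(v))$.
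\end{theorem}

\begin{proof}
Rank the arms uniformly at random, and assign the entries of $v$ to them in decreasing order. Call the resulting vector $u$. Run a knockout tournament on the first $2^{\lfloor\log_2k\rfloor}$ arms, one round at a time, using duels with equal costs. The agent plays the better-ranked arm, which advances.

A duel joins two brackets of equal size. Exchanging their sets of ranks, while keeping the relative order inside each, preserves the history and exchanges the values of the two contestants $i$ and $j$. The algorithm's expected regret in this duel is therefore
\[
\tfrac12\E|u_i-u_j|=\tfrac12\int_0^1\Pr[\text{exactly one of $i,j$ lies in }S_u(\tau)]\,d\tau .
\]
Fix $\tau$ with $1\le s=|S_v(\tau)|\le k/2$, so that $S_u(\tau)$ is a uniformly random set of size $s$. Suppose that the two brackets have $n\le1+k/(2s)$ arms in total. The event above holds whenever exactly one of these $n$ arms lies in $S_u(\tau)$. This has probability at least
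\[
\frac{ns}k\Bigl(1-\frac{(n-1)s}k\Bigr)\ge\frac{ns}{2k}.
\]
The round has at least $k/(2n)$ duels, so their probabilities add up to at least $s/4$. There are $\lfloor\log_2(1+k/(2s))\rfloor=\Omega(\ln(ek/s))$ such rounds. Their total is $\Omega(\ln\binom ks)$.

The expected regret is thus at least a constant times the part of the integral $\Psi(v)$ where $|S_v(\tau)|\le k/2$. If the loser of each duel advances instead, the same argument applied to complements covers the remaining part. One of the two parts is at least $\Psi(v)/2$, and some ranking attains the average.\qed
\end{proof}

\section{Conclusion}

Beyond the agent's own regret, the cost of predicting her responses is governed by the description length of the level sets of her values. This determines the minimax regret, including the term in $\sqrt F$, for every class given by a family of at least two level sets. When the arms are bids, the optimal dependence on their number is logarithmic.

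The main open question is computational. We do not know whether the $O(\log k)$ bound for monotone values can be attained in polynomial time. In addition, Theorem~\ref{lower} fixes the agent's budget and allows an arbitrarily long horizon, so the optimal regret under a joint restriction on $F$ and $T$ remains open.

\end{document}
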